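# Assign, Appraise, and Schedule: A Dichotomy Between Learning and Controllability in Asynchronous Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the assign and appraise model of Huang, Paccagnan, Mei, and Bullo, team members rate one another's performance and pass work to those they rate highly. This paper studies the model's donor-controlled work flow when members do not act simultaneously. We prove a dichotomy for strongly connected teams of at least three members with power law performance. If all exponents are equal, the workload converges to the optimum under every schedule whose persistent contacts are strongly connected. Otherwise, from every state with sufficiently low self-appraisals, the order and lengths of the members' turns can be chosen to produce any prescribed positive workloads and appraisal weights on the network. The restriction on the initial state disappears when two different exponents occur on a cycle that omits some member. The team is then completely controllable by timing alone, and arbitrarily small variations in the members' pace can carry any equilibrium to any other. On reciprocal networks, the dichotomy extends to general smooth performance functions.

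*Index Terms:* Appraisal networks, transactive memory systems, asynchronous dynamics, nonlinear controllability.

## I. Introduction

A team that shares a divisible task has to discover how much of it each member should carry. Models of this process usually let everyone observe, judge, and delegate at the same instant. Actual members take turns, miss meetings, and change pace. If the outcome depends on these details, then whoever sets the calendar has an influence that a synchronous model cannot reveal.

### A. Problem description

The assignment and appraisal (ASAP) model of Huang *et al.* [1] couples two processes. Appraisals follow replicator dynamics driven by observed performance, and work flows along the appraisal network at rates given by the appraisals. The question raised in [1] is when this feedback leads the team to its optimal workload.

For the donor-controlled work flow, [1] proves convergence for two members and for rank-one initial appraisals. For general strongly connected teams, its proof requires a conjectured boundedness property. Asynchronous updates over a switching contact network are left as an open direction.

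We keep the members' rules and let a *schedule* decide when they are applied. The schedule cannot change anyone's skill, falsify an observation, or assign work. We ask which teams learn under all reasonable schedules, and how much a schedule can do to the others.

### B. Contributions

The results below concern strongly connected networks and the smooth performance functions of Assumption 1.

(i) We identify a class of *aligned* teams, which includes power laws with a common exponent. An aligned team learns its optimal workload from every initial state if and only if the edges with infinite total contact time form a strongly connected digraph (Theorem 8). No symmetry of contacts or bound on waiting times is needed.

(ii) Suppose two members with different performance elasticities at the optimum lie on a cycle that omits some member. Then the team is *completely controllable*: every state can be reached exactly from every other by finitely many turns, with one member active at a time (Theorem 14). Any equilibrium can also be moved to any other while all members work at rates arbitrarily close to one (Theorem 15).

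(iii) For teams of at least three members, with either power law performance or a reciprocal network, there is no intermediate behavior. Either the team is aligned, or every state is reachable from every state with sufficiently low self-appraisals (Theorem 16).

(iv) We explain these results through one scalar, the team's *deference*. The synchronous model has a conserved quantity for each cycle. Under turn-taking, by contrast, any two states with optimal workload and equal deference can be steered arbitrarily close to one another (Theorem 11). Controllability then depends on whether deference can be created.

### C. Related works

*Quantitative models of team learning:* The closest work is [1]. We take from it the model, the ratios $a_{ij}/a_{ii}$ as coordinates, and a version of its performance-entropy function. In the earlier model of Mei *et al.* [2], work is assigned instantaneously and performance has the form $f(x_i/w_i)$, which is aligned in our sense. That paper notes that its assign/appraise dynamics tolerates time-varying sensitivities bounded away from zero. Neither paper treats timing as a control input.

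*Consensus over switching networks:* Connectivity of the persistent interactions does not by itself make linear consensus converge [3], [4]. Hendrickx and Tsitsiklis [4] obtain convergence by adding cut-balance. We use their notion of persistent interaction, without a balance assumption.

*Adversarial schedules and agenda control:* Schedulers can prevent convergence of game dynamics [5], [6]. Our dichotomy is closer in spirit to McKelvey's theorem [7] that, when a spatial majority vote has no equilibrium, an agenda can lead from any alternative to any other.

*Geometric control and dissipativity:* We use standard reachability tools [8] and Bony's invariance theorem [9]. The opposition between a storage function and a profitable cyclic process comes from thermodynamics and from Willems' theory of dissipative systems [10].

### D. Paper organization

Section II defines the model, and Section III treats aligned teams. Section IV describes the motions available under turn-taking. Section V proves controllability, and Section VI derives the dichotomy.

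### E. Notation

We write $e_i$ for the standard basis vectors, $\mathbf 1$ for a vector of ones, and $\Delta_n$ for the probability simplex. Its tangent space is $T=\{y\in\mathbb R^n:\mathbf 1^\top y=0\}$. Row $i$ of a matrix $A$, written as a column, is $a_i$. If $A$ is irreducible and row-stochastic, $\pi=\pi(A)$ is its stationary distribution.

Cycles are directed and simple, and have at least two nodes. A digraph is *reciprocal* if the reverse of every edge is an edge. A *circulation* is an edge weighting with equal inflow and outflow at each node. For a vector field $X$ and a function $f$, $Xf$ is the Lie derivative.

## II. Problem Framework and Asynchronous ASAP Model

### A. Workload, performance, and appraisal network

A team of $n\ge2$ members has workload $w\in\operatorname{int}(\Delta_n)$. Member $i$ performs at level $p_i=p_i(w_i)$.

**Assumption 1** (Smooth performance). Each $p_i:(0,1]\to[0,\infty)$ is $C^\infty$, with $p_i'<0$ and $p_i(x)\to\infty$ as $x\to0^+$.

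**Assumption 2** (Power laws). Each $p_i(x)=s_ix^{-\gamma_i}$, with $s_i,\gamma_i>0$.

Assumption 1 is in force throughout. It requires more regularity than [1], but neither convexity nor integrability. Assumption 2, which covers the simulations of [1], is used only where stated.

The inverses of the $p_i$ are continuous and decrease to zero. Hence there is a unique $w^*\in\operatorname{int}(\Delta_n)$ at which all performances share a value $p^*>0$. This *optimal workload* maximizes the total utility
$$U(w)=\sum_i\int_{w_i^*}^{w_i}p_i(x)\,dx .$$
The *relative load* and the *elasticity* of member $i$ are
$$z_i=w_i/w_i^*,\qquad \gamma_i=-w_i^*p_i'(w_i^*)/p^*.$$
Under Assumption 2 the elasticity is the exponent, and $p_i=p^*z_i^{-\gamma_i}$.

The appraisal network is a digraph $G$ with edge set $\mathcal E$, which has $m$ edges and excludes self-loops. Except in Corollary 9, $G$ is strongly connected. Let $\mathcal A$ be the set of row-stochastic matrices with positive diagonal and off-diagonal support $\mathcal E$. The coordinates
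$$\beta_{ij}=\ln(a_{ij}/a_{ii}),\qquad (i,j)\in\mathcal E,$$
identify $\mathcal A$ with $\mathbb R^m$. A *state* is a point of $\mathcal X=\mathcal A\times\operatorname{int}(\Delta_n)$.

### B. Model description and problem statement

**Definition 3** (Asynchronous ASAP model). A *schedule* is a family of measurable functions $\sigma_{ij}:[0,\infty)\to[0,1]$, one for each edge. It generates the dynamics
$$\dot\beta_{ij}=\sigma_{ij}(p_j-p_i),\qquad \dot w=\sum_{(i,j)\in\mathcal E}\varphi_{ij}(e_j-e_i),\qquad \varphi_{ij}=\sigma_{ij}a_{ij}w_i. \tag{1}$$
The schedule is *persistent* if the edges with $\int_0^\infty\sigma_{ij}\,dt=\infty$ form a strongly connected digraph on all $n$ members.

For $\sigma\equiv1$, system (1) is the donor-controlled model of [1]. If $\sigma_{ij}=\lambda_i$ for all $j$, then member $i$ applies the rules of [1] at pace $\lambda_i$. The vector field is then $\sum_i\lambda_iX_i$, where $X_i$ changes only row $i$ and the workload:
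$$X_i:\qquad \dot a_{ij}=a_{ij}\Big(p_j-\sum_ka_{ik}p_k\Big),\qquad \dot w=w_i(a_i-e_i). \tag{2}$$

A *turn* of member $i$ follows $X_i$ forward for a finite time. We write $\xi\to\xi'$ if finitely many turns lead from $\xi$ to $\xi'$. Our convergence theorem allows arbitrary schedules, whereas our controllability theorems use only the members' paces.

Define the team's *deference* by
$$S(A)=-\sum_iw_i^*\ln a_{ii}\in(0,\infty).$$
It is large exactly when the weighted geometric mean of the self-appraisals is small.

**Lemma 4** (Well-posedness and deference balance). Every solution of (1) exists in $\mathcal X$ for all $t\ge0$, and
$$\dot S=\sum_{(i,j)\in\mathcal E}\varphi_{ij}\,\frac{p_j-p_i}{z_i}. \tag{3}$$

*Proof.* Total work is constant and $\dot w_i\ge-w_i$. On bounded time intervals, $w$ therefore stays in a compact subset of $\operatorname{int}(\Delta_n)$, and $\dot\beta$ is bounded. For (3), note that $-\ln a_{ii}=\ln(1+\sum_je^{\beta_{ij}})$ has partial derivative $a_{ij}$ with respect to $\beta_{ij}$. ∎

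### C. Aligned teams and profitable cycles

**Definition 5** (Alignment and profit). The team is *aligned* if, for every edge $(i,j)$ and every $w\in\operatorname{int}(\Delta_n)$, the equality $z_i=z_j$ implies $p_i=p_j$. A cycle $C$ is *profitable* if
$$\Gamma_C(w)=\sum_{(i,j)\in C}\frac{p_j-p_i}{z_i}>0\quad\text{for some }w\in\operatorname{int}(\Delta_n).$$

By (3), $\Gamma_C$ is the deference created per unit of work sent around $C$. A team of two is always aligned, because $z_1=z_2$ forces $w=w^*$.

**Lemma 6** (Misalignment yields profit). Let $n\ge3$.

(i) Under Assumption 2, the team is aligned if and only if all exponents are equal.

(ii) If Assumption 2 holds or $G$ is reciprocal, then a team that is not aligned has a profitable cycle.

*Proof.* For (i), equal exponents give alignment since $p_i=p^*z_i^{-\gamma_i}$. If the exponents are not all equal, strong connectivity provides an edge $(i,j)$ with $\gamma_i<\gamma_j$. This edge violates alignment at $z_i=z_j=1/2$, which is feasible because $n\ge3$.

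For (ii), suppose first that an edge $(i,j)$ violating alignment lies on a two-cycle $C$. Then
$$\Gamma_C=(p_j-p_i)(1/z_i-1/z_j).$$
Start from a workload with $z_i=z_j$ and $p_i\ne p_j$. A small transfer between $i$ and $j$ gives the second factor either sign and preserves the sign of the first. Thus $C$ is profitable, which settles the reciprocal case.

In the remaining case, Assumption 2 holds and an edge $(i,j)$ with $\gamma_i<\gamma_j$ lies on a cycle $C$ of length at least three. Let $k\neq i$ follow $j$ on $C$. For large $P$, choose workloads so that $p_j=2P$ and $p_l=P$ for $l\ne j,k$, and give the remaining work to $k$. Then $0\le p_k\le P$, and
$$\Gamma_C\ge P\,(P/p^*)^{1/\gamma_i}-2P\,(2P/p^*)^{1/\gamma_j}.$$
The right side is positive for large $P$. ∎

### Case study for a team of three

Take the complete graph on three members with power law performance and arbitrary skills. With exponents $(0.5,0.5,0.5)$, Theorem 8 gives learning under every persistent schedule. With exponents $(0.5,0.51,0.5)$, Theorem 14 makes every state reachable from every other.

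Informally, the mechanism is as follows. When members 1 and 2 perform almost equally, passing work back and forth trades $-\ln a_{11}$ against $-\ln a_{22}$. The trade can run in either direction, at the exchange rate $w_1/w_2$. If their exponents differ, this rate depends on how much work member 3 holds. A schedule can therefore trade at one rate and trade back at another, as a heat engine operates between two temperatures.

## III. Stability Analysis for Aligned Teams

We construct a storage function that decreases along each edge separately, so that it is insensitive to the schedule. Set $f_i(z)=p_i(w_i^*z)$ and
$$g_i(z)=-\int_1^z\frac{z-s}{s}\,f_i'(s)\,ds,\qquad V(A,w)=S(A)+\sum_iw_i^*g_i(z_i).$$

**Lemma 7** (Common storage function). Each $g_i$ is nonnegative and tends to infinity as $z\to0^+$. If the team is aligned, then along (1),
$$\dot V=-\sum_{(i,j)\in\mathcal E}\varphi_{ij}\,d_{ij}(w), \tag{4}$$
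where $d_{ij}$ is continuous, nonnegative, and positive when $z_i\ne z_j$.

*Proof.* The function $g_i$ is convex, with $g_i(1)=g_i'(1)=0$. For $z<1/2$, integrating only over $[2z,1]$ gives $g_i(z)\ge\frac12(f_i(2z)-p^*)$. This proves the first assertion.

By (1) and (3), identity (4) holds with
$$d_{ij}=-\frac{f_j(z_j)-f_i(z_i)}{z_i}-g_j'(z_j)+g_i'(z_i),\qquad g_i'(z)=-\int_1^z\frac{f_i'(s)}s\,ds.$$
Let $u=(w_i+w_j)/(w_i^*+w_j^*)$, which lies between $z_i$ and $z_j$. We claim that $f_i=f_j$ on the segment from $1$ to $u$. For $n=2$ we have $u=1$, so this is immediate. For $n\ge3$, each point of the segment is the common value of $z_i$ and $z_j$ at some interior workload, so alignment applies.

Thus $f_i(u)=f_j(u)$ and $g_i'(u)=g_j'(u)$, and
$$d_{ij}=\int_{z_i}^{u}|f_i'(s)|\Big(\frac1{z_i}-\frac1s\Big)ds+\int_u^{z_j}|f_j'(s)|\Big(\frac1{z_i}-\frac1s\Big)ds.$$
The integrands have the sign of $s-z_i$. Hence $d_{ij}>0$ if $z_i\neq z_j$, and $d_{ij}=0$ otherwise. ∎

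Under switching, appraisals on edges may tend to zero, and contacts may become arbitrarily rare. The next proof therefore uses a bound on transferred work in place of an invariance principle.

**Theorem 8** (Learning under arbitrary schedules). Fix an aligned team and a schedule.

(i) From every initial state, $w(t)$ converges to a point of $\operatorname{int}(\Delta_n)$.

(ii) The limit equals $w^*$ for every initial state if and only if the schedule is persistent.

*Proof.* By Lemma 7, $w(t)$ stays in a compact subset of $\operatorname{int}(\Delta_n)$, every $\beta_{ij}$ is bounded above, and
$$\int_0^\infty\varphi_{ij}\,d_{ij}(w)\,dt<\infty\quad\text{for all }(i,j)\in\mathcal E. \tag{5}$$

For (i), choose a limit point $\bar w$ whose vector of relative loads $\bar z$ has the largest number of distinct entries. Group the members into *clusters* according to the value of $\bar z_i$.

Suppose $w(t)$ does not converge to $\bar w$. Choose a closed ball $B\subset\operatorname{int}(\Delta_n)$ centered at $\bar w$, small enough that $w(t)\notin B$ at arbitrarily large times and that members of different clusters have different relative loads throughout $B$. There are intervals $[s_k,t_k]$, with $s_k\to\infty$, on which $w(t)\in B$ and for which
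$$w(s_k)\to\bar w,\qquad w(t_k)\to\hat w\in\partial B.$$

For edges between clusters, $d_{ij}$ has a positive minimum on $B$. By (5), the work carried by these edges during $[s_k,t_k]$ tends to zero. Each cluster therefore holds the same total work at $\hat w$ as at $\bar w$.

The vector $\hat z$ separates different clusters. By the maximal choice of $\bar w$, it must be constant on each cluster. That constant is determined by the cluster's total work, so $\hat w=\bar w$, a contradiction.

For (ii), let $\int_0^\infty\sigma_{ij}\,dt=\infty$. If $p_j>p_i$ at the limit, then $\beta_{ij}\to\infty$ by (1), which is impossible. Limiting performance is thus nonincreasing along every such edge. Under a persistent schedule it is the same for all members, so the limit is $w^*$.

Conversely, suppose the schedule is not persistent. There is then a nonempty proper set $J$ of members such that every edge entering $J$ has integrable $\sigma_{ij}$. Fix $w(0)$ with $\sum_{J}w_i(0)<\sum_Jw_i^*$, and set every $\beta_{ij}(0)=\ln\delta$, where $\delta\le1$. The value $V(0)$ is bounded uniformly in $\delta$, and hence so are all performances for all time. On edges entering $J$, this gives $a_{ij}(t)\le e^{\beta_{ij}(t)}=O(\delta)$ uniformly in $t$. The total work entering $J$ is $O(\delta)$, which prevents convergence to $w^*$ for small $\delta$. ∎

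For aligned teams, the same estimates answer the question in [1] of which appraisals vanish in a weakly connected network.

**Corollary 9** (Vanishing appraisals). Let $G$ be any digraph, let the team be aligned, and let $\sigma\equiv1$. For an edge $(i,j)$, we have $a_{ij}(t)\to0$ if and only if the edge lies on no cycle.

*Proof.* Lemmas 4 and 7 do not use connectivity. Thus all $w_i$ and $a_{ii}$ are bounded away from zero, and $\beta$ is bounded above. The sum of the $\beta_{ij}$ around a cycle is constant, as in [1, Theorem 8], so each of its terms is also bounded below.

If $(i,j)$ lies on no cycle, work crossing it never leaves the set of members reachable from $j$, and this set excludes $i$. Hence $\int_0^\infty a_{ij}w_i\,dt\le1$. Since $a_{ij}$ has bounded derivative, it tends to zero. ∎

## IV. Properties of Turn-Taking Dynamics: Reduction to Deference

Write $\xi\rightsquigarrow\xi'$ if $\xi'$ is a limit of states reachable from $\xi$ by turns. This relation is transitive, by continuity of the flows. In this section we connect every state to the slice $\{w=w^*\}$ and then describe the motions within that slice.

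We use four standard facts about a finite family of smooth vector fields. The first three are in [8, Chapters 5 and 8], and the last is in [9].

- **(F1) Relaxation.** The endpoint of a trajectory of a combination of the fields, with bounded measurable nonnegative coefficients, is a limit of endpoints of finite concatenations of forward flows from the same initial point.
- **(F2) Orbits.** Each orbit under forward and backward flows is an immersed submanifold. The fields are tangent to it, and their flows preserve its tangent spaces. For analytic fields, these spaces are spanned by the fields and their iterated brackets. If the fields and brackets span every tangent space of a connected manifold, that manifold is a single orbit.
- **(F3) Krener's theorem.** If the fields and their iterated brackets span the tangent space at $\xi$, then $\xi$ lies in the closure of the interior of the set reachable from $\xi$ by finite concatenations of forward flows.
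- **(F4) Bony's theorem.** Let $F\subset\mathbb R^m$ be closed. Call $\nu$ an exterior normal at $x\in F$ if $2\nu^\top(x'-x)\le|x'-x|^2$ for all $x'\in F$. If a smooth field is orthogonal to every exterior normal at every point of $F$, then each of its integral curves that meets $F$ lies in $F$.

### A. Reaching and leaving the optimal workload

**Lemma 10** (Equalizing performance). For each $w\in\operatorname{int}(\Delta_n)$ there is a constant $c(w)$ with the following property. For every $A\in\mathcal A$ there are $A^-,A^+\in\mathcal A$ and a trajectory of $\sum_i\lambda_i(t)X_i$, with bounded $\lambda_i\ge0$, that passes in finite time from $(A^-,w^*)$ through $(A,w)$ to $(A^+,w^*)$. Moreover,
$$S(A)\le S(A^\pm)\le S(A)+c(w).$$

*Proof.* Assume $w\ne w^*$, and let $J$ be the set of worst performers. Since $J$ is proper and $A$ is irreducible, the principal submatrix $A_{JJ}$ has spectral radius less than one. Set $\lambda_i=0$ outside $J$, and define the other rates by the feedback
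$$(\lambda_iw_i)_{i\in J}=(I-A_{JJ}^\top)^{-1}\big(1/|p_i'(w_i)|\big)_{i\in J}\ \ge0. \tag{6}$$
For $i\in J$ we get $\dot w_i=-1/|p_i'|$, so the common performance of $J$ rises at unit speed. The performance of every other member is nonincreasing. Continue until one of them ties with $J$.

During this stage, performances remain between their initial minimum and maximum. The workload therefore stays in a compact set $K\subset\operatorname{int}(\Delta_n)$ that depends only on the initial workload. For $i\in J$, the coordinate $\beta_{ij}$ is constant if $j\in J$ and nondecreasing otherwise. Thus the entries of $A_{JJ}$ do not increase, and by the Neumann series neither do those of the inverse in (6). The rates and $\dot\beta$ remain bounded, and the tie occurs in finite time.

Only edges leaving $J$ contribute to (3), and their contributions are nonnegative. Together they carry at most one unit of work. The increase of $S$ thus lies between $0$ and $\max_K\max_{i,j}|p_j-p_i|/z_i$. Enlarge $J$ and repeat. After at most $n-1$ stages all performances agree, which defines $A^+$.

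To obtain $A^-$, apply (6) to the reversed fields $-X_i$, with $J$ the set of best performers. Their common performance falls at unit speed, and all other performances are nondecreasing. Again $\dot\beta_{ij}=\lambda_i(p_i-p_j)\ge0$, so the same estimates apply. ∎

### B. Motion at constant deference

Let $D=\operatorname{diag}(|p_i'(w_i^*)|)$, and give $T$ the inner product $\langle y,y'\rangle=y^\top Dy'$. Define
$$r_i=w_i^*(a_i-e_i)\in T,\qquad \ell_i=\pi_i/w_i^*>0.$$
By irreducibility, $\sum_i\ell_ir_i=0$ is the only linear relation among the $r_i$, up to scale. Any $n-1$ of them form a basis of $T$.

Let $\tau_i:T\to\mathbb R^m$ be the linear map whose entry on each edge $(i,j)$ is $(Dy)_i-(Dy)_j$, and whose other entries vanish. Since $DT+\mathbb R\mathbf 1=\mathbb R^n$, its image is the whole coordinate subspace of row $i$. At $w=w^*+y$, the field $X_i$ reads
$$\dot\beta=\tau_i(y)+O(|y|^2),\qquad \dot y=r_i+O(|y|). \tag{7}$$
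All error terms are locally uniform in $A$.

Direct differentiation gives
$$dS(\tau_i(y))=-\langle r_i,y\rangle,\qquad dr_i(\tau_i(y))=-H_iy, \tag{8}$$
where
$$H_i=w_i^*\big(\operatorname{diag}(a_i)-a_ia_i^\top\big)D$$
is a self-adjoint operator on $T$.

We need two kinds of combined motion. The *circulation field*
$$Z=\sum_i(\pi_i/w_i)X_i$$
has positive coefficients and leaves $w$ fixed. For $y\in T$, a *steering field* $Y_y$ is a smooth nonnegative combination of the $X_i$ with $\dot w=y$. To construct it, solve for the coefficients of $X_1,\dots,X_{n-1}$ and add a sufficiently large smooth multiple of $Z$. This can be done smoothly in $y$. By (7), steering along a segment of length $\delta$ with one endpoint at $w^*$ changes $\beta$ by $O(\delta^2)$.

Finally, define analytic vector fields on $\mathcal A$ by
$$W_{ik}=\tau_k(r_i)-\tau_i(r_k).$$
They measure the effect of exchanging the turns of $i$ and $k$.

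**Theorem 11** (Reachability at constant deference).

(i) The orbits of the fields $W_{ik}$ are the level sets of $S$. These fields and their iterated brackets span $\ker dS$ at every point.

(ii) If $S(A)=S(A')$, then $(A,w^*)\rightsquigarrow(A',w^*)$.

*Proof.* For (i), equation (8) gives $W_{ik}S=0$. On every line $\beta+s\mathbf 1$, the function $S$ increases from $0$ to $\infty$ with positive derivative. Each level set is therefore a connected hypersurface. By (F2), it suffices to show that every covector $\mu$ annihilating a tangent space of an orbit is a multiple of $dS$. The orbits are then open in the level sets, which they partition.

*Step 1: representing $\mu$ by an operator.* Define $M_i\in T$ by $\mu(\tau_i(y))=-\langle M_i,y\rangle$. These vectors determine $\mu$. The equations $\mu(W_{ik})=0$ say that
$$\langle M_k,r_i\rangle=\langle M_i,r_k\rangle\quad\text{for all }i,k. \tag{9}$$
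Multiplying by $\ell_k$ and summing gives $\sum_k\ell_kM_k=0$. There is therefore a unique linear operator $\Theta$ on $T$ with $\Theta r_i=M_i$ for all $i$. By (9), it is self-adjoint.

*Step 2: $\Theta$ is constant along the flows.* Transport $\mu$ along the flow of $W_{kl}$, where $k\ne l$. It continues to annihilate the tangent spaces of the orbit, so $\Theta(t)$ is defined and self-adjoint at all times. By (8) and the adjoint variational equation,
$$\dot r_k=H_kr_l,\qquad \dot M_k=H_kM_l,\qquad \dot r_i=\dot M_i=0\quad(i\ne k,l).$$
Indeed, the derivative of $W_{kl}$ in the direction $\tau_k(y)$ is $-\tau_l(H_ky)$, so $\dot\mu(\tau_k(y))=\mu(\tau_l(H_ky))$. Differentiating $\Theta r_i=M_i$ yields
$$\dot\Theta r_k=[H_k,\Theta]r_l,\qquad \dot\Theta r_i=0\quad(i\ne k,l). \tag{10}$$

The commutator $[H_k,\Theta]$ is skew-adjoint, so $[H_k,\Theta]r_l$ is orthogonal to $r_l$. It is also orthogonal to $r_i$ for $i\ne k,l$, because
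$$\langle\dot\Theta r_k,r_i\rangle=\langle r_k,\dot\Theta r_i\rangle=0.$$
The vectors $r_i$ with $i\ne k$ form a basis, so $[H_k,\Theta]r_l=0$. By (10), $\dot\Theta$ vanishes on a basis. Since $l\ne k$ was arbitrary, we also obtain $[H_k,\Theta]=0$.

Concatenating flows shows that one fixed operator $\Theta$ commutes with every $H_k$ at every point of the orbit.

*Step 3: $\Theta$ is scalar.* The row-$k$ components of the fields $W_{ik}$, $i\ne k$, are the vectors $\tau_k(r_i)$. They span the coordinates of row $k$. Along the orbit, $a_k$ therefore fills an open subset of the affine space of vectors with sum one that are supported on $k$ and its out-neighbors. The identity $[H_k,\Theta]=0$ is polynomial in $a_k$, so it holds on this entire affine space.

For an edge $(k,j)$, substitute $a_k=(e_k+e_j)/2$. Then
$$H_ky=\tfrac14w_k^*\langle e_j-e_k,y\rangle(e_j-e_k).$$
Since $\Theta$ preserves the range of this operator, $e_j-e_k$ is an eigenvector of $\Theta$. The vectors of two edges with a common node are not orthogonal, so they have the same eigenvalue. Because $G$ is connected, $\Theta=\theta I$ for some $\theta$. By (8), $\mu=\theta\,dS$, which proves (i).

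For (ii), let $F=\{B\in\mathcal A:(A,w^*)\rightsquigarrow(B,w^*)\}$. This set is closed and contains $A$. Fix $B\in F$, evaluate $r_i$ and $\ell_i$ at $B$, and choose an ordering $\prec$ of the members.

Starting from $(B,w^*)$, give each member $i$ one turn of length $\epsilon\ell_i$, in this order. By (7), the final workload is $w^*+O(\epsilon^2)$. Steering it back to $w^*$ changes $\beta$ by only $O(\epsilon^4)$. By (7) and (F1), the set $F$ thus contains a point $\beta(B)+\epsilon^2v_\prec+O(\epsilon^3)$, where
$$v_\prec=\sum_k\ell_k\,\tau_k\Big(\sum_{i\prec k}\ell_ir_i+\tfrac12\ell_kr_k\Big)=\frac12\sum_{i\prec k}\ell_i\ell_kW_{ik}. \tag{11}$$
The second equality uses $\sum_i\ell_ir_i=0$.

Every exterior normal $\nu$ at $B$ therefore satisfies $\nu^\top v_\prec\le0$. Reversing the order negates $v_\prec$, so equality holds. Exchanging two adjacent members $i,k$ changes $v_\prec$ by $\pm\ell_i\ell_kW_{ik}$, so $\nu^\top W_{ik}=0$. By (F4), $F$ is a union of orbits of the $W_{ik}$, and (i) completes the proof. ∎

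### C. Changing the deference

The weights $\pi_ia_{ij}$ form a circulation, so $\sum\pi_ia_{ij}(p_j-p_i)=0$. At $w=w^*+y$, equation (3) therefore gives
$$ZS=\sum_{(i,j)\in\mathcal E}\pi_ia_{ij}(p_j-p_i)\Big(\frac1{z_i}-1\Big)=q_A(y)+O(|y|^3), \tag{12}$$
where, with $\zeta_i=y_i/w_i^*$,
$$q_A(y)=p^*\sum_{(i,j)\in\mathcal E}\pi_ia_{ij}\,\zeta_i(\gamma_j\zeta_j-\gamma_i\zeta_i).$$

Let $E=S-U$. Along synchronous trajectories, $E$ differs by a constant from the performance-entropy function of [1]. From (2) and (3),
$$X_iE=-y_i\sum_ja_{ij}(p_j-p_i)=O(|y|^2). \tag{13}$$

The equilibria of the synchronous model are the states $(A,w^*)$ with $A$ in
$$\mathcal A^*=\{A\in\mathcal A:\pi(A)=w^*\}.$$
Equivalently, the weights $w_i^*a_{ij}$ form a circulation. Given a positive circulation $Q$, consider the matrices with off-diagonal entries $tQ_{ij}/w_i^*$. As $t$ grows from zero until a diagonal entry vanishes, their deference increases strictly from $0$ to $\infty$. Let $A(Q,s)$ be the one with deference $s$. This map is continuous, and its image is $\mathcal A^*$.

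We will use the following condition.

**(H)** Some cycle omits at least one member and contains two members with different elasticities.

Suppose $n\ge3$ and $G$ is reciprocal, or has diameter at most $n-2$, or has no Hamiltonian cycle. Then every edge lies on a cycle that omits a member, and (H) says simply that the elasticities are not all equal.

**Lemma 12** (Small changes of deference).

(i) For $A\in\mathcal A$, $y\in T$, and small $\epsilon>0$, there are matrices $A_\epsilon$ converging to $A$ as $\epsilon\to0$, such that $(A,w^*)\rightsquigarrow(A_\epsilon,w^*)$ and
$$S(A_\epsilon)=S(A)+\epsilon^2q_A(y)+O(\epsilon^3).$$

(ii) For every $A\in\mathcal A$, the form $q_A$ takes a negative value on $T$.

(iii) Under (H), there is a positive circulation $Q$ such that $q_{A(Q,s)}$ takes a positive value on $T$ for every $s>0$.

*Proof.* For (i), follow $Y_y$ for time $\epsilon$, then $Z$ for time $1$, and then $Y_{-y}$ for time $\epsilon$. The workload returns to $w^*$, and the appraisals move by $O(\epsilon)$. By (13), the first and last stages change $E$ by $O(\epsilon^3)$. By (12), the middle stage changes it by $\epsilon^2q_A(y)+O(\epsilon^3)$. At both endpoints $E=S$.

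For (ii), fix a member $k$ and put $\zeta_i=-1/\gamma_i$ for $i\ne k$. The constraint $y\in T$ determines $\zeta_k>0$. Edges not incident to $k$ contribute zero. An edge leaving $k$ has the factor $-\zeta_k(1+\gamma_k\zeta_k)<0$, and an edge $(i,k)$ has the factor $\zeta_i(1+\gamma_k\zeta_k)<0$.

For (iii), let $C$ be the cycle in (H), and write $x_i=1/\gamma_i$. On $C$, put $\zeta_i=x_i(1-\delta x_i)$. For small $\delta>0$,
$$\sum_{(i,j)\in C}\zeta_i(\gamma_j\zeta_j-\gamma_i\zeta_i)=\frac\delta2\sum_{(i,j)\in C}(x_i-x_j)^2+O(\delta^2)>0.$$
Since $C$ omits a member, the remaining coordinates can be chosen so that $y\in T$. Let $Q$ be the indicator of $C$ plus a sufficiently small positive circulation. The sum weighted by $Q$ is still positive, and $q_{A(Q,s)}(y)$ is a positive multiple of it. ∎

The next lemma lets us pass from approximate to exact reachability.

**Lemma 13** (Rank condition). The fields $X_i$ and their iterated brackets span the tangent space of $\mathcal X$ at every state $(A,w^*)$.

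*Proof.* Let $\mathcal L$ consist of the combinations of these fields and brackets with smooth coefficients. It is closed under brackets and has the same pointwise span. On the slice $\{w=w^*\}$, the $X_i$ span the workload directions $T$.

By (7), the $\beta$-component of $[X_i,X_k]$ on the slice is $W_{ik}$. Subtract a smooth combination of $X_1,\dots,X_{n-1}$ to cancel its workload component everywhere. The resulting field of $\mathcal L$ is tangent to the slice and restricts to $W_{ik}$. By Theorem 11(i), the span of $\mathcal L$ at $(A,w^*)$ contains $\ker dS\oplus T$. This subspace is $\ker dE$, since $dU$ vanishes on $T$ at $w^*$.

For the last direction, choose $y$ with $q_A(y)<0$ and write $Y=Y_y$. Then
$$[Y,[Y,Z]]E=YYZE-2\,YZYE+ZYYE.$$
The field $Z$ vanishes on the slice and differentiates only in $\beta$. By (13), $YE$ vanishes there to second order, so $ZYE$ vanishes to third order. The last two terms are thus zero at $(A,w^*)$. Since $ZE=ZS$, equation (12) shows that the first term is $2q_A(y)\ne0$. ∎

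## V. Controllability Analysis for Teams That Are Not Aligned

**Theorem 14** (Control by taking turns). Let $G$ be strongly connected and let Assumption 1 hold.

(i) Under (H), $\xi\to\xi'$ for all $\xi,\xi'\in\mathcal X$.

(ii) If some cycle is profitable, there is $S_0<\infty$ such that $(A,w)\to\xi'$ for every $\xi'\in\mathcal X$ and every state $(A,w)$ with $S(A)\ge S_0$.

*Proof.* Fix an initial state $\xi=(A,w)$, and define
$$\Sigma=\{s>0:\ \xi\rightsquigarrow(B,w^*)\text{ for some }B\text{ with }S(B)=s\}.$$
By Theorem 11(ii), "some" may be replaced by "every". In particular, for any positive circulation $Q$, we have $s\in\Sigma$ exactly when $\xi\rightsquigarrow(A(Q,s),w^*)$. Hence $\Sigma$ is closed in $(0,\infty)$. By Lemma 10 and (F1), it contains a number at least $S(A)$.

By Lemma 12(i)–(ii), every point of $\Sigma$ is a limit of smaller points of $\Sigma$. Together with closedness, this gives
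$$s\in\Sigma\quad\Longrightarrow\quad(0,s]\subset\Sigma. \tag{14}$$

*Step 1: $\Sigma=(0,\infty)$ in case (i).* By Lemma 12(i) and (iii), $\Sigma$ has no largest element. It is therefore unbounded, and (14) applies.

*Step 2: $\Sigma=(0,\infty)$ in case (ii).* Choose $C$ and $\bar w$ with $\Gamma_C(\bar w)>0$. Let $c=c(\bar w)$ be as in Lemma 10, and choose $t_1$ with $t_1\Gamma_C(\bar w)>c+1$.

Consider the field $\sum_{i\in C}X_i/\bar w_i$. It involves only $w$ and the rows of members of $C$, and by (2) it extends smoothly to rows with zero entries. The extension has a rest point at $w=\bar w$ with $a_i=e_j$ for all $(i,j)\in C$. Along this field,
$$\dot S=\sum_{i\in C}\frac{w_i^*}{\bar w_i}\sum_ja_{ij}(p_j-p_i).$$
The right side extends continuously and equals $\Gamma_C(\bar w)$ at the rest point. By continuous dependence, every trajectory in $\mathcal X$ that starts sufficiently near the rest point gains at least $c+1$ in deference by time $t_1$.

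Put $\beta_{ij}=b$ on $C$ and $\beta_{ij}=0$ elsewhere, and let $b\to\infty$. This supplies such starting states $(B,\bar w)$ for every value $S(B)\ge s_1$, where $s_1>0$ does not depend on $\xi$. Set $S_0=s_1+c$.

Let $s\in\Sigma$ with $s\ge S_0$, and choose $B$ in this family with $S(B)=s-c$. Lemma 10 gives $B^-$ with $S(B^-)\le s$ and $(B^-,w^*)\rightsquigarrow(B,\bar w)$. By (14), $\xi\rightsquigarrow(B,\bar w)$. Now follow the field above for time $t_1$, which raises the deference to at least $s+1$. Then return to $w^*$ by Lemma 10, which does not lower it. Hence $s+1\in\Sigma$. If $S(A)\ge S_0$, iteration and (14) give $\Sigma=(0,\infty)$.

*Step 3: exact reachability.* By Lemma 10, every state is approximately reachable from some state with workload $w^*$. Since $\Sigma=(0,\infty)$, the states reachable from $\xi$ are dense in $\mathcal X$.

Fix a target $\xi'$. The rank condition of Lemma 13 holds on an open neighborhood of the slice $\{w=w^*\}$. Lemma 10 and (F1), applied to the fields $-X_i$, give a state $\xi''$ in this neighborhood with $\xi''\to\xi'$. By (F3) for the fields $-X_i$, the states from which $\xi''$ is reachable include a nonempty open set. The dense set reachable from $\xi$ meets it. Thus $\xi\to\xi''\to\xi'$. ∎

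Taking turns is far from synchrony. The next theorem shows that much of its effect survives when the schedule is almost synchronous.

**Theorem 15** (Small variations in pace). Assume (H), and let $0<\eta<1$. Any equilibrium of the synchronous model can be driven exactly to any other, in finite time, by piecewise constant paces $\lambda_i(t)\in\{1-\eta,1\}$.

*Proof.* Let $N=\eta I+(1-\eta)\mathbf 1\mathbf 1^\top$ and $\tilde X_i=\sum_kN_{ik}X_k$. The matrix $N$ is invertible, and each $\tilde X_i$ uses admissible paces. Fix the initial equilibrium. Let $F$ be the closed set of matrices $B$ for which $(B,w^*)$ is approximately reachable using the $\tilde X_i$.

At an equilibrium all coefficients $\pi_i/w_i$ of $Z$ equal one. Hence the coefficients of $Z$ with respect to the $\tilde X_i$, obtained by applying $N^{-1}$, are positive on an open neighborhood $\mathcal U$ of $\mathcal A^*\times\{w^*\}$. On $\mathcal U$, the steering fields can also be chosen as nonnegative combinations of the $\tilde X_i$. The maneuver of Lemma 12(i) is therefore available at each point of $\mathcal O=\{B:(B,w^*)\in\mathcal U\}$.

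At a point of $F\cap\mathcal O$, repeat computation (11) with the fields $\tilde X_i$ and the positive durations $\epsilon(N^{-1}\ell)_i$. It shows that exterior normals are orthogonal to $\sum_{j,l}N_{ij}N_{kl}W_{jl}$ for all $i,k$, and hence to every $W_{jl}$. Apply (F4) to the $W_{jl}$ multiplied by a smooth nonnegative function that is positive exactly on $\mathcal O$. By Theorem 11(i) and (F2), $F$ contains every connected component of $\mathcal O\cap\{S=s\}$ that it meets.

The set $\mathcal A^*\cap\{S=s\}$ is connected, being a continuous image of the convex cone of positive circulations. Let $\mathcal O_s$ be the component containing it. The union of the $\mathcal O_s$ is a neighborhood of $\mathcal A^*$. To see this, take a coordinate box in $\mathcal O$ around $A(Q,s)$ with $S$ as one coordinate. The curve $A(Q,\cdot)$ meets every nearby level slice of the box.

Choose $Q$ as in Lemma 12(iii). The set
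$$\{s:\mathcal O_s\subset F\}=\{s:A(Q,s)\in F\}$$
is nonempty and closed in $(0,\infty)$. By Lemma 12 and the preceding paragraph, each of its points is a limit of its points from both sides. It therefore equals $(0,\infty)$, and $F$ contains a neighborhood of $\mathcal A^*$.

Every state near the target equilibrium is reached by a short steering motion from a nearby state with workload $w^*$. The reachable set is thus dense near the target. The $\tilde X_i$ generate the same Lie algebra as the $X_i$. By Lemma 13 and (F3) for the fields $-\tilde X_i$, every neighborhood of the target contains a nonempty open set of states that reach it exactly. This completes the proof. ∎

In particular, under (H) the schedule can move the team back and forth between two distinct equilibria forever. Appraisals change only when $w\ne w^*$, so the resulting workload is periodic and nonconstant. On the complete graph, this can start even from $A=\mathbf 1(w^*)^\top$, where all members agree on the optimal shares.

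## VI. Success and Failure to Learn

**Theorem 16** (Dichotomy). Let $n\ge3$ and let $G$ be strongly connected. Suppose that Assumption 2 holds, or that $G$ is reciprocal and Assumption 1 holds. Exactly one of the following occurs.

(i) The team is aligned. Then $w(t)\to w^*$ from every initial state and under every persistent schedule.

(ii) The team is not aligned. Then there is $S_0<\infty$ such that, from every state with $S(A)>S_0$:

- every state is reachable by finitely many turns;
- some persistent schedule of turns makes every point of $\Delta_n$ a limit point of $w(t)$.

Under Assumption 2, case (i) occurs exactly when all exponents are equal. Under (H), case (ii) holds with $S_0=0$.

*Proof.* Case (i) is Theorem 8. The criterion on exponents and the reachability claims follow from Lemma 6 and Theorem 14. Under (H) the team cannot be aligned, since complete controllability is incompatible with Lemma 7.

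It remains to construct the infinite schedule. Fix $\xi=(A,w)$ with $S(A)>S_0$. Fix also a round in which each member has a turn of positive length, short enough that the deference stays above $S_0$. Let $w^{(1)},w^{(2)},\dots$ be dense in $\operatorname{int}(\Delta_n)$. At stage $k$, run the fixed round from $\xi$, travel to $(A,w^{(k)})$, and return to $\xi$. The repeated round makes the schedule persistent, and every point of $\Delta_n$ is a limit point of the workload. ∎

## VII. Conclusion

We have determined which teams learn under every persistent schedule in the donor-controlled ASAP model, for power laws on any strongly connected network and for smooth performance functions on connected reciprocal networks. They are exactly the aligned teams. In every other team of these classes, timing alone can dictate all workloads and appraisals once the deference is large enough. Under (H), it can do so from every state.

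Several questions remain. Our proofs give no bound on the number of turns, and the schedules they provide depend on the performance functions and the initial state. We have not determined the smallest threshold $S_0$ when (H) fails. The behavior under randomly drawn turns of teams that are not aligned, and the asynchronous version of the average-appraisal work flow of [1], are also not treated here.
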